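\documentclass[letterpaper,twocolumn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\non}{\mathit{non}}

\begin{document}

\title{\Large\bf Proving the Composition Resilience Theorems using a Single Cancellation Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one direct proof, in three steps, of the Serial and Parallel Composition Resilience theorems of Eykholt and Prakash. These theorems say that a classifier built on adversarially resilient feature extractors is itself resilient. The original proofs rely on a cancellation rule for the final classifier that the theorem statements omit. Our proof needs only that rule. Some such hypothesis is unavoidable, because both statements are false for an arbitrary final classifier. To settle their full scope, we also determine exactly which final classifiers preserve resilience.
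\end{abstract}

\section{Introduction}
A classifier that labels an input correctly may mislabel a slightly distorted copy with the same true label. Eykholt and Prakash \cite{ep} call a classifier \textit{resilient} if this never happens. They propose to build such a classifier by passing the outputs of resilient feature extractors $F_1,\dots,F_n$ to a final classifier $G$. Their Serial ($n=1$) and Parallel (any $n$) Composition Resilience theorems assert that the result tolerates as much distortion as the extractors do.

The two theorems are proved separately in \cite{ep}, each by a contradiction argument in three stages. The argument locates an extractor whose output changes, recovers its true labels through an auxiliary inverse oracle, and then shows that it has an adversarial input.

In this paper, we write resilience as an implication between equalities. That implication passes directly from the extractors to the composition, which proves both theorems at once.

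One qualification is needed. The original proofs infer $y=a$ from $G(y)=O_G(a)$, where $O_G$ is the oracle of $G$. We state this \textit{cancellation rule} as a hypothesis. Read with no hypothesis on $G$, the theorems are false, as we show by two examples. We then give a necessary and sufficient condition on $G$ and $O_G$. The short proof depends on neither the examples nor this condition.

\section{Related Works}
Szegedy \emph{et al.} \cite{szegedy} drew attention to adversarial examples for neural networks. Wang, Gao, and Qi \cite{wang} defined them relative to an oracle, and split both the classifier and the oracle into a feature extractor and a decision function. They express robustness by requiring, with high probability, that nearby inputs with equal true labels receive equal predictions. We write the resilience of \cite{ep} in a similar form.

Apart from \cite{ep}, the closest work is by Eykholt \emph{et al.} \cite[Theorems 2 and 3]{augment}. They give very short composition proofs for extractors that are constant on a ball around each input of interest: if the features do not change, neither does any function of them. The last step of our proof is this observation. Lecuyer \emph{et al.} \cite{lecuyer} use the analogous post-processing property of differential privacy to certify robustness.

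These results concern properties that involve no oracle, and they do not give the theorems of \cite{ep}. For instance, a threshold function that equals its own oracle is resilient, but it is not constant on any ball around the threshold. For resilience itself, we know of no earlier proofs than those in \cite{ep}.

Our proof takes the idea of cancellation from those proofs. It removes the inverse oracle, the contradiction, the search for a faulty extractor, and the separate serial argument. We have not seen the counterexamples or the exact condition elsewhere.

\section{Formal Background Definitions}
This section recalls the model of \cite{ep} and fixes our notation.

\subsection{Classifiers}
A \textbf{classifier} is a function $H$ from inputs to labels. It comes with an \textbf{oracle} $O_H$, which returns the true label of an input, or a symbol $\non$ outside the label set if there is none. An input is \textbf{natural} if it has a true label.

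Let $F_i:X\to Y_i$, for $1\le i\le n$, be classifiers, which we call \textbf{feature extractors}. Put $Y=Y_1\times\dots\times Y_n$ and
\begin{align*}
F(x)&=\langle F_1(x),\dots,F_n(x)\rangle,\\
O_F(x)&=\langle O_{F_1}(x),\dots,O_{F_n}(x)\rangle.
\end{align*}
Given a classifier $G:Y\to Z$, the \textbf{composition} $R$ and its oracle are
\[
R(x)=G(F(x)),\qquad O_R(x)=O_G(O_F(x)).
\]
We take $O_R(x)=\non$ if some $O_{F_i}(x)$ is $\non$.

We say that $G$ is \textbf{cancellable} if, for all $y,a\in Y$,
\begin{equation}\label{eq:cancel}
G(y)=O_G(a)\ \Longrightarrow\ y=a.
\end{equation}
The appendix of \cite{ep} assumes that $O_G$ has an inverse $O_L$, and \eqref{eq:cancel} is the inference marked ``Apply $O_L$'' in both of its proofs. The rule holds whenever $O_L$ undoes $G$ as well as $O_G$, and in particular when $G=O_G$ is one-to-one.

\subsection{Adversarial Inputs}
Fix a distortion bound $\lambda>0$. An input $x'$ is a \textbf{neighbor} of $x$ if $x'=x+\gamma$ for a distortion $\gamma$ with $|\gamma|\le\lambda$. A natural input $x$ is \textbf{$\lambda$-adversarial} for $H$ if $H(x)\ne O_H(x)$ and some neighbor $x'$ satisfies $H(x')=O_H(x')=O_H(x)$. The classifier is \textbf{$\lambda$-resilient} if it has no such input.

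The equalities for $x'$ already make $x$ natural, with true label $H(x')$. So the definition says that, for every $x$ and every neighbor $x'$,
\begin{equation}\label{eq:res}
\begin{gathered}
H(x')=O_H(x')=O_H(x)\\
\Longrightarrow\ H(x)=H(x').
\end{gathered}
\end{equation}

\section{Composing Resilient Features}
We first state the theorems, whose proofs are in the appendix. We then look at a design to which they apply and two designs that fail.

\subsection{Composition Resilience Theorems}
With the cancellation rule made explicit, the two theorems of \cite{ep} read as follows.

\begin{theorem}[Serial Composition]\label{thm:serial}
If $F_1$ is $\lambda$-resilient and $G$ is cancellable, then $G(F_1(\cdot))$ is $\lambda$-resilient.
\end{theorem}

\begin{theorem}[Parallel Composition]\label{thm:parallel}
If $F_1,\dots,F_n$ are $\lambda$-resilient and $G$ is cancellable, then their composition $R$ is $\lambda$-resilient.
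\end{theorem}

The input space, the label sets, and the measure of distortion are arbitrary, and the extractors need not be accurate. The conclusion includes distortions with $|\gamma|=\lambda$, whereas the versions restated in the appendix of \cite{ep} treat only $|\gamma|<\lambda$.

The next theorem shows how far the hypothesis on $G$ can be relaxed. For a label $z\in Z$, let
\begin{align*}
T_z&=\{a\in Y: O_G(a)=z\},\\
M_z(y)&=\{i: y_i=a_i\text{ for every }a\in T_z\}.
\end{align*}
Informally, $M_z(y)$ lists the features that the true label $z$ determines and that $y$ gets right.

\begin{theorem}[Exact Condition]\label{thm:exact}
For given $G$ and $O_G$, the following are equivalent.
\begin{enumerate}
\item[(a)] On every input space with a symmetric neighbor relation, such as one given by a norm, $R$ is $\lambda$-resilient for all choices of extractors and oracles for which each $F_i$ is $\lambda$-resilient.
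\item[(b)] For all $z$ with $T_z\ne\emptyset$ and all $y,y'\in Y$, if $M_z(y)=M_z(y')$ and $G(y')=z$, then $G(y)=z$.
\end{enumerate}
\end{theorem}

Condition (b) reflects a limit of resilience. An extractor is constrained only where it is correct and its true feature stays the same. Elsewhere its output may change freely, so the correctness of $R$ must not depend on such a change.

\subsection{Basic Designs}
Consider the traffic sign design of \cite{ep}. Each sign has one color and one shape, and $G(y)$ marks the signs whose color and shape are $y$. Let $O_G(y)=G(y)$ if there is such a sign, and $O_G(y)=\non$ otherwise. If $G(y)=O_G(a)$, then $y$ and $a$ describe a common sign, so $y=a$. Theorem~\ref{thm:parallel} therefore applies. It does so even though $G$ has no inverse, since all unused combinations give the zero vector.

For the two failing designs, take $X=\mathbb{R}$, $n=1$, and $Y=\{\text{red},\text{orange},\text{blue}\}$. Let $F(x)$ be blue for $x<0$ and red for $x\ge0$.
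\begin{itemize}
\item \textit{A perfectly accurate $G$ is not enough.} Let $O_F(x)$ be orange for $x<0$ and red for $x\ge0$. Equal true colors give equal outputs, so $F$ satisfies \eqref{eq:res}. Let $G=O_G$ send red and orange to ``warm'' and blue to ``cool''. Then $O_R$ is always warm and $R(0)$ is warm, but $R(-\lambda/2)$ is cool.

\item \textit{An invertible $O_G$ is not enough.} Let $O_F$ be orange everywhere. Then $F$ is never correct, so it satisfies \eqref{eq:res}. Let $O_G$ send red, orange, blue to $1,2,3$, and let $G$ send them to $2,1,3$. Then $O_R$ is always $2$ and $R(0)=2$, but $R(-\lambda/2)=3$.
\end{itemize}
In both cases $-\lambda/2$ is $\lambda$-adversarial for $R$. The second case meets all the assumptions stated in the appendix of \cite{ep}. Thus the step ``Apply $O_L$'' does require an unstated assumption on $G$.

\section{Conclusion and Future Work}
Both composition theorems follow from one chain of three implications, under the rule that their original proofs use. That rule cannot simply be dropped, and Theorem~\ref{thm:exact} gives its weakest replacement when distortion is symmetric.

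The necessity part of Theorem~\ref{thm:exact} uses an extractor that is resilient because it is never correct. The definition allows this, but a designer would not. It would be useful to know which further classifiers $G$ become safe when the extractors also carry an accuracy guarantee.

\appendix
\section{Formal Proofs}

\subsection{Proof of Theorems \ref{thm:serial} and \ref{thm:parallel}}
Let $x'$ be a neighbor of $x$ with $R(x')=O_R(x')=O_R(x)$, that is,
\[
G(F(x'))=O_G(O_F(x'))=O_G(O_F(x)).
\]
Then
\begin{align*}
&F(x')=O_F(x')=O_F(x) &&\text{By \eqref{eq:cancel}}\\
&F(x)=F(x') &&\text{By \eqref{eq:res} for each $F_i$}\\
&R(x)=R(x') &&\text{Apply $G$}
\end{align*}
This is \eqref{eq:res} for $R$. Theorem~\ref{thm:serial} is the case $n=1$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
Assume (b), and let each $F_i$ be $\lambda$-resilient. Let $x$ and $x'$ be neighbors with $R(x')=O_R(x')=O_R(x)=z$. Both $O_F(x)$ and $O_F(x')$ lie in $T_z$. For any $i\in M_z(F(x'))$, we have
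\begin{align*}
&F_i(x')=O_{F_i}(x')=O_{F_i}(x) &&\text{Def of $M_z$}\\
&F_i(x)=F_i(x') &&\text{By \eqref{eq:res}}\\
&i\in M_z(F(x)) &&\text{Def of $M_z$}
\end{align*}
These three lines also hold with $x$ and $x'$ exchanged, so $M_z(F(x))=M_z(F(x'))$. Now (b) gives $R(x)=z=R(x')$, which proves (a).

Conversely, suppose (b) fails. Then there are $z,y,y'$ with $T_z\ne\emptyset$,
\[
M_z(y)=M_z(y'),\qquad G(y')=z\ne G(y).
\]
As in a standard hybrid argument, turn $y'$ into $y$ one coordinate at a time. Whether $i$ belongs to $M_z$ depends only on coordinate $i$, so $M_z$ never changes. At some step the value of $G$ stops being $z$. Passing to the two tuples at that step, we may assume that $y$ and $y'$ differ in exactly one coordinate $i$.

Since $y_i\ne y'_i$ and $T_z\ne\emptyset$, the index $i$ cannot lie in both $M_z(y)$ and $M_z(y')$. These sets are equal, so it lies in neither. Hence there are $a,a'\in T_z$ with $a_i\ne y_i$ and $a'_i\ne y'_i$. On $X=\mathbb{R}$, define
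\[
(F(x),O_F(x))=
\begin{cases}
(y,a) & \text{if } x<0,\\
(y',a') & \text{if } x\ge0.
\end{cases}
\]
The extractor $F_i$ is never correct and every other extractor is constant, so all of them satisfy \eqref{eq:res}. However, $O_R$ is always $z$, and $R(0)=z\ne R(-\lambda/2)$. Thus $R$ is not $\lambda$-resilient, and (a) fails. \qed

\end{document}
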